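# Adaptive aggregation of surrogate models at all error levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a simulation model $Y=m(X)$, a list of $K\ge2$ surrogate models for $m$, and an independent sample of $(X,Y)$ of size $n$. Which surrogate is least likely to make an error larger than $t$ depends in general on $t$. We ask whether a single estimate can compete with the best surrogate for all $t$ at once: its error should exceed $a\cdot t$ at most $b$ times as often as the error of any listed surrogate exceeds $t$, up to a distribution-free remainder which tends to zero. For $\log K=o(n)$ we show that this is possible if and only if $a\ge2$ and $b\ge4/3$. For $a\ge2$ and fixed $b>4/3$ the optimal remainder has order $(\log K)/n$. For $b=4/3$ its order lies between $n^{-1/2}$ and $\sqrt{\log(nK)/n}$. One randomized estimate without tuning parameters attains all the upper bounds, also for noisy and vector-valued outcomes. Selection rules and linear combinations fail for every $a$ and $b$. As an application we bound the error of surrogate quantile estimates by the Ky Fan distance between $m$ and the best surrogate instead of their supremum distance.

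*AMS classification:* Primary 62G05; secondary 62G20, 60E15.

*Key words and phrases:* Aggregation, oracle inequality, quantile estimation, surrogate model, symmetrization inequality.

## 1 Introduction

Let $X$ be the random input of a simulation model, with values in $\mathbb R^d$, and let $Y=m(X)$ be its outcome, where $m:\mathbb R^d\to\mathbb R$ is measurable and expensive to compute. To estimate the quantile

$$q_{m(X),\alpha}=\inf\{y\in\mathbb R:\mathbf P\{m(X)\le y\}\ge\alpha\},$$

one often replaces $m$ by a cheap surrogate and applies Monte Carlo to the latter (cf., e.g., Enss et al. (2016)). Usually there is a whole list of surrogates $m_{n,p}$ $(p\in\mathcal P_n)$, of size $K=|\mathcal P_n|$. They have to be compared by means of independent copies

$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$

of $(X,Y)$.

Kohler and Krzyżak (2016) select the surrogate $m_n$ with the smallest maximal error on the data. For polynomially growing $K$, their Theorem 1 gives, with probability tending to one,

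$$\mathbf P_X\{x:|m_n(x)-m(x)|>2t^*\}\le c\cdot\frac{\log n}{n},\qquad t^*=\min_{p\in\mathcal P_n}\|m_{n,p}-m\|_\infty .\tag{1}$$

The rule and the bound may also be restricted to a prescribed set of inputs. Now set

$$T_p(t)=\mathbf P\{|m_{n,p}(X)-Y|>t\},\qquad T(t)=\min_{p\in\mathcal P_n}T_p(t)\qquad(t\ge0).$$

Then (1) compares the error distribution of $m_n$ with the envelope $T$ at a single point $t^*$, where $T$ vanishes. It ignores smaller errors, although another member of the list may be far more accurate on almost all inputs. This suggests the following question: for which constants $a$, $b$ and remainders $r$ is there one estimate $m_n$ such that, with high probability,

$$\mathbf P\{|m_n(X)-Y|>a\cdot t\mid\mathcal D_n\}\le b\cdot T(t)+r\qquad\text{for all }t\ge0\ ?\tag{2}$$

With such an estimate one need not decide between the maximal error, the squared error or any other validation criterion.

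Aggregation for one fixed loss function is well understood (cf., e.g., Tsybakov (2003), Juditsky, Rigollet and Tsybakov (2008) and, for recent multiplicative bounds, Qian and Xu (2026)). Chernov and Vovk (2009) compete under several losses at once, provided these are proper and mixable scoring rules, so that they share an optimal prediction. The losses $I_{\{|z-y|>t\}}$ in (2) have no common optimal prediction. The omnipredictors of Gopalan et al. (2022, 2024) handle conflicting losses, but their output is post-processed differently for each loss. In (2) the same value $m_n(x)$ must serve for every $t$. We are not aware of earlier work on (2).

In this paper we show that, among randomized estimates, a remainder tending to zero is possible exactly when $a\ge2$ and $b\ge4/3$. We determine the order of the optimal remainder for every $b>4/3$, and we show that the rate $(\log K)/n$ is lost at $b=4/3$.

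The main new tool is a sharp version of the classical weak symmetrization inequality. The latter states that an independent copy $Z$ of $Y$ satisfies $\mathbf P\{|Y-Z|>2t\}\le2\,\mathbf P\{|Y-y|>t\}$ for all $y$ and $t$. Our Lemma 1 implies that, for any finite list of pairs $(y,t)$, another distribution of $Z$ reduces the factor on the right to $4/3$.

To pass from this inequality to an estimate we use known techniques:

- a minimax step which keeps a potential from increasing (cf. Blackwell (1956), Chernov and Vovk (2009) and Lee et al. (2022));
- product weights with several learning rates (cf. Gaillard, Stoltz and van Erven (2014));
- averaging of the resulting sequence of predictions.

We write $I_A$ for the indicator of $A$ and $\log$ for the natural logarithm. The symbols $c_1,\dots,c_4$ denote positive absolute constants, and $V_n=O_{\mathbf P}(a_n)$ means that $V_n/a_n$ is bounded in probability. A randomized estimate is a function $m_n(x,U)$, where $U$ is uniform on $[0,1]$ and independent of everything else. For such an estimate the probability in (2) is also taken over $U$.

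Section 2 contains the results, Section 3 illustrates them by an explicit example, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Adaptive aggregation of surrogate models

In this subsection we do not need $Y=m(X)$. Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R^s$, and let $|\cdot|$ be any norm on $\mathbb R^s$. The surrogates $m_{n,p}:\mathbb R^d\to\mathbb R^s$ are fixed measurable functions. If they were computed from data independent of $\mathcal D_n$, we condition on those data.

Let $n\ge2$ and $l=\lfloor n/2\rfloor$. The first half of the sample provides error levels. Let $t_{p,1}\ge\dots\ge t_{p,l}$ be the ordered values $|m_{n,p}(X_i)-Y_i|$ $(i\le l)$, and set $t_{p,l+1}=0$. For

$$e=(p,k,j)\in E=\mathcal P_n\times\{1,\dots,l+1\}\times\{1,\dots,n\}$$

define

$$t_e=t_{p,k},\qquad\eta_e=\frac1{4j},\qquad\pi_e=\frac1{K\,k(k+1)\,j(j+1)},$$

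and let $B_e(x)$ be the closed ball with centre $m_{n,p}(x)$ and radius $t_e$. We describe a possible outcome $y$ by the balls which contain it:

$$S(x,y)=\{e\in E:y\in B_e(x)\},\qquad\mathcal S(x)=\{S(x,y):y\in\mathbb R^s\}.$$

For $S\in\mathcal S(x)$ let $z(x,S)$ be the lexicographically smallest point of $\bigcap_{e\in S}B_e(x)$, with $z(x,\emptyset)=0$. Set $\ell_e(S,S')=0$ if some $e'\in S\cap S'$ satisfies $t_{e'}\le t_e$, and $\ell_e(S,S')=1$ otherwise. By the triangle inequality,

$$I_{\{|z(x,S')-y|>2t_e\}}\le\ell_e(S(x,y),S').\tag{3}$$

For a probability vector $\nu$ on the finite set $\mathcal S(x)$ put

$$\ell_e(S,\nu)=\sum_{S'}\nu(S')\,\ell_e(S,S'),\qquad\Delta_e(S,\nu)=\ell_e(S,\nu)-\tfrac43\, I_{\{e\notin S\}}.$$

The second half of the sample provides weights. Start with $v_{l+1,e}=\pi_e$. For $i=l+1,\dots,2l$ let $\nu_i(x)$ be the lexicographically smallest probability vector on $\mathcal S(x)$ with

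$$\sum_{e\in E}\eta_e\,v_{i,e}\,\Delta_e(S,\nu_i(x))\le0\qquad\text{for all }S\in\mathcal S(x),\tag{4}$$

and set

$$v_{i+1,e}=v_{i,e}\cdot\bigl(1+\eta_e\,\Delta_e(S(X_i,Y_i),\nu_i(X_i))\bigr).\tag{5}$$

The weights remain positive, and Lemma 2 below shows that (4) always has a solution. Finally, use $U$ to draw $S$ from the distribution $\frac1l\sum_{i=l+1}^{2l}\nu_i(x)$, and define

$$m_n(x,U)=z(x,S).\tag{6}$$

The lexicographic choices serve only to make the construction measurable.

**Theorem 1.** *Let $n\ge2$ and $\delta\in(0,1)$, and define $m_n$ by (4)–(6).*

*a) With probability at least $1-\delta$ we have, simultaneously for all $t\ge0$ and all $\epsilon\in(0,1]$,*

$$\mathbf P\{|m_n(X,U)-Y|>2t\mid\mathcal D_n\}\le\Bigl(\frac43+\epsilon\Bigr)\cdot T(t)+\frac{c_1}{\epsilon\, n}\cdot\log\frac{2K}{\epsilon\,\delta}.\tag{7}$$

*b) Let $C_1,C_2,\dots$ be a fixed measurable partition of $\mathbb R^d$ with $\mathbf P_X(C_u)\le1/n$ for all $u$. Let $U_1,U_2,\dots$ be independent copies of $U$, and set $\bar m_n(x)=m_n(x,U_u)$ for $x\in C_u$. Then a) also holds for the function $\bar m_n$, where the probability in (7) is conditional on $\mathcal D_n,U_1,U_2,\dots$.*

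A partition as in b) exists whenever $\mathbf P_X$ has no atoms. So for a known atomless input distribution the estimate can be taken to be an ordinary function of $x$.

**Remark 1.** For $Y=m(X)$, $t=t^*$ and $\epsilon=1$, inequality (7) gives the bound (1) for our estimate, with a remainder of order $\log(2K/\delta)/n$. The version restricted to a set $B$ follows by multiplying $m$ and all surrogates by $I_B$.

**Remark 2.** Let $\Phi:[0,\infty)\to[0,1]$ be nondecreasing and left-continuous with $\Phi(0)=0$. Integrating (7) with respect to $d\Phi(t)$ yields

$$\mathbf E\Bigl\{\Phi\bigl(\tfrac12|m_n(X,U)-Y|\bigr)\Bigm|\mathcal D_n\Bigr\}\le\Bigl(\frac43+\epsilon\Bigr)\min_{p\in\mathcal P_n}\mathbf E\,\Phi(|m_{n,p}(X)-Y|)+\frac{c_1}{\epsilon n}\log\frac{2K}{\epsilon\delta}.$$

This holds on one event for all such losses, without any convexity or smoothness assumption.

**Remark 3.** The estimate depends neither on $\epsilon$ nor on $\delta$. For $s=1$ we have $|\mathcal S(x)|\le4|E|+1$, so (4) is a system of linear inequalities whose size is polynomial in $n$ and $K$.

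### 2.2 Optimality of the constants and of the remainder

The lower bounds hold already for real-valued outcomes without noise. Let $a>0$, $b\ge0$ and $n,K\ge2$. Call $r\ge0$ *attainable* if some estimate satisfies (2) with probability at least $3/4$ for every distribution of $X$, every measurable $m:\mathbb R^d\to\mathbb R$ and every list of $K$ surrogates, where $Y=m(X)$.

The estimate may be randomized and may use $\mathbf P_X$. It may also use further independent random numbers, which are then regarded as part of $\mathcal D_n$. Let $r_{n,K}(a,b)$ be the infimum of all attainable $r$.

**Theorem 2.** *a) If $a<2$, then $r_{n,K}(a,b)\ge1/(4b+6)$.*

*b) If $b<4/3$, then $r_{n,K}(a,b)\ge(4/3-b)/2$.*

*c) If $b=4/3+\epsilon$ with $\epsilon\ge0$, then*

$$r_{n,K}(a,b)\ge c_2\cdot\min\Bigl\{1,\ \frac{\log K}{n}+\frac1{\epsilon n+\sqrt n}\Bigr\}.$$

**Corollary 1.** *Assume $K=K_n\ge2$ and $(\log K_n)/n\to0$. Then*

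$$r_{n,K}(a,b)\to0\quad(n\to\infty)\qquad\text{if and only if}\qquad a\ge2\ \text{ and }\ b\ge\tfrac43 .$$

*For $a\ge2$ and $b>4/3$, the remainder $r_{n,K}(a,b)$ lies between two positive multiples of $\min\{1,(\log K)/n\}$, with factors depending only on $b$. For $a\ge2$ we also have*

$$\frac{c_2}{\sqrt n}\le r_{n,K}(a,4/3)\le c_3\sqrt{\frac{\log(nK)}{n}}.$$

**Proof.** The lower bounds are those of Theorem 2. For the upper bounds use $r_{n,K}\le1$ and Theorem 1 with $\delta=1/4$. If $b>4/3$, take $\epsilon=\min\{1,b-4/3\}$. If $b=4/3$, take $\epsilon=\min\{1,\sqrt{\log(nK)/n}\}$ and use $\epsilon\,T(t)\le\epsilon$. □

**Remark 4.** At $b=4/3$ our bounds differ by a factor of order $\sqrt{\log(nK)}$. We do not know the exact order in this boundary case.

### 2.3 A general result for aggregated quantile estimates

Let $Y=m(X)$ be real-valued. Let $(X_{n+i},U_i')$ $(i=1,\dots,N_n)$ be independent copies of $(X,U)$ which are independent of $\mathcal D_n$. Define

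$$\hat G_n(y)=\frac1{N_n}\sum_{i=1}^{N_n}I_{\{m_n(X_{n+i},U_i')\le y\}},\qquad\hat q_{n,\alpha}=\inf\{y:\hat G_n(y)\ge\alpha\}.\tag{8}$$

This requires no further evaluations of $m$. We set $q_{m(X),\beta}=-\infty$ for $\beta\le0$ and $q_{m(X),\beta}=\infty$ for $\beta\ge1$.

**Theorem 3.** *a) Let $\delta\in(0,1)$ and*

$$\gamma(t)=2\,T(t)+c_4\cdot\frac{\log(2K/\delta)}{n}+\sqrt{\frac{\log(4/\delta)}{2N_n}}.$$

*With probability at least $1-\delta$ we have, for all $\alpha\in(0,1)$ and all $t\ge0$,*

$$q_{m(X),\alpha-\gamma(t)}-2t\le\hat q_{n,\alpha}\le q_{m(X),\alpha+\gamma(t)}+2t.$$

*b) Fix $\alpha\in(0,1)$ and suppose that $m(X)$ has a density which is continuous and positive at $q_{m(X),\alpha}$. Set*

$$\tau_n=\min_{p\in\mathcal P_n}\ \inf_{t\ge0}\bigl(t+\mathbf P\{|m_{n,p}(X)-m(X)|>t\}\bigr).$$

*If $\tau_n\to0$, $(\log K)/n\to0$ and $N_n\to\infty$, then*

$$|\hat q_{n,\alpha}-q_{m(X),\alpha}|=O_{\mathbf P}\Bigl(\tau_n+\frac{\log(2K)}n+\frac1{\sqrt{N_n}}\Bigr).$$

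**Remark 5.** Up to a factor two, $\tau_n$ is the smallest Ky Fan distance between $m(X)$ and one of the $m_{n,p}(X)$. For every measurable set $B$ we have

$$\tau_n\le\min_{p\in\mathcal P_n}\sup_{x\in B}|m_{n,p}(x)-m(x)|+\mathbf P_X(B^c).$$

Theorem 2 of Kohler and Krzyżak (2016) has the right-hand side in place of $\tau_n$, for one set $B$ which the user must supply. Here the best set is matched automatically, even though it depends on $m$. In a) the best $t$ varies with $\alpha$ and with the unknown distribution of $m(X)$, which is why it is useful to have (7) for all $t$.

### 2.4 Application to piecewise polynomial surrogates

Assume that $X$ takes values in $[0,1]^d$. For $n\ge2^d$ let $L$ be the largest integer with $(2^L+1)^d\le n$, and evaluate $m$ on the grid of mesh $h=2^{-L}$. For $p\in\mathcal P_n=\{0,\dots,L\}$ divide $[0,1]^d$ into cubes of side length $2^ph$. On each cube let $m_{n,p}$ be the polynomial of degree at most $2^p$ in each variable which interpolates $m$ at the grid points of the closed cube. Together with $\mathcal D_n$ this uses at most $2n$ evaluations of $m$.

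The next result allows singularities at unknown locations.

**Corollary 2.** *Let $\Gamma\subset\mathbb R^d$ be closed and nonempty, and let $k\in\mathbb N$, $\beta\ge0$ and $\kappa,C>0$. Assume that $m$ is $k$ times continuously differentiable outside $\Gamma$, and that its partial derivatives of order $k$ are bounded in absolute value by $C\operatorname{dist}(x,\Gamma)^{-\beta}$ on $[0,1]^d\setminus\Gamma$. Assume furthermore*

$$\mathbf P\{\operatorname{dist}(X,\Gamma)\le u\}\le Cu^\kappa\qquad(u>0)$$

*and the density condition of Theorem 3 b). Set $N_n=n^2$ and $\theta=\min\{1,k/(\kappa+\beta)\}$. Then*

$$|\hat q_{n,\alpha}-q_{m(X),\alpha}|=O_{\mathbf P}\Bigl(n^{-\theta\kappa/d}+\frac{\log\log n}n\Bigr).$$

**Proof.** Fix $p$ with $2^p\ge k$. It belongs to $\mathcal P_n$ for large $n$. Set $u=2\sqrt d\,2^ph^\theta$. If $\operatorname{dist}(x,\Gamma)>u$, the cube containing $x$ has distance at least $u/2$ from $\Gamma$.

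Interpolation on this cube reproduces polynomials of degree $k-1$, and its operator norm in the supremum norm depends only on $p$ and $d$. By Taylor's theorem, $|m_{n,p}(x)-m(x)|$ is therefore at most a constant times $h^{k-\beta\theta}\le h^{\kappa\theta}$. The remaining points $x$ have probability at most $Cu^\kappa$. Hence $\tau_n=O(h^{\kappa\theta})$. Since $h=O(n^{-1/d})$ and $K=O(\log n)$, Theorem 3 b) gives the result. □

**Remark 6.** Let $X$ have a bounded density, and let $m(x)=\|x-x_0\|^{1/2}$ with the Euclidean norm and an unknown $x_0\in(0,1)^d$. We may take $\kappa=d$, any $k$, and $\beta=k-1/2$. Under the density condition we obtain the rate $n^{-\zeta}$ for every $\zeta<1$. The function is only Hölder continuous of order $1/2$, so the bound in Corollary 1 of Kohler and Krzyżak (2016) is $n^{-1/(2d)}$ up to a logarithmic factor.

## 3 Application to an example

The following example can be computed exactly. It shows that an estimate satisfying (2) must leave the linear span of the surrogates. Let $X$ be uniform on $[0,1]$, let $0<w<1$ and $H>\max\{a,1\}$, and set

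$$m(x)=x,\qquad m_{n,1}(x)=x+H\cdot I_{[0,w]}(x),\qquad m_{n,2}(x)=x+1.$$

Then $T(0)=w$ and $T(1)=0$.

Consider $\theta_1m_{n,1}+\theta_2m_{n,2}$ with arbitrary data-dependent coefficients. If $(\theta_1,\theta_2)=(1,0)$, then (2) at $t=1$ forces $r\ge w$. Otherwise the error on $(w,1]$ equals $(\theta_1+\theta_2-1)x+\theta_2$, which vanishes at no more than one point. Then (2) at $t=0$ forces $r\ge1-w-bw$.

For $w=1/(b+2)$ both cases give $r\ge1/(b+2)$. So neither selection nor convex or linear aggregation achieves (2) with a remainder tending to zero, whatever $a$ and $b$ are.

The difference is also visible in the quantiles. Take $w=(\log n)/n$. With probability at least $1-1/n$ some $X_i$ falls into $[0,w]$. Minimizing the maximal error on the data then selects $m_{n,2}$, all of whose quantiles are wrong by $1$. On the other hand $\tau_n\le w$, so the estimate (8) with $N_n=n^2$ has error $O_{\mathbf P}((\log n)/n)$.

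## 4 Proofs

### 4.1 Proof of Theorem 1

The constant $4/3$ comes from the following lemma.

**Lemma 1.** *Let $A_1,\dots,A_J$ be events in a probability space $(\Omega,\mathcal A,\mu)$. Let $V_j(y)$ be the union of those sets among $A_1,\dots,A_j$ which contain $y$. Then there is a probability measure $\nu$ on $\Omega$ such that*

$$(\mu\otimes\nu)\{(y,z):z\notin V_j(y)\}\le\frac43\,\mu(A_j^c)\qquad(j=1,\dots,J).\tag{9}$$

**Proof.** Note that $z\in V_j(y)$ if and only if $y\in V_j(z)$. Replacing each $A_j$ by a set of largest measure among $A_1,\dots,A_j$ can only increase the left-hand side of (9) and decrease its right-hand side. Hence we may assume that $Q_j=\mu(A_j)$ is nondecreasing. After appending $A_{J+1}=\Omega$, there is a smallest index $j_0$ with $Q_{j_0}>1/2$. Set $Q_0=0$ and

$$\varphi(q)=\max\Bigl\{0,\frac{4q-1}3\Bigr\},\qquad F_j(\psi)=\int\psi(z)\,\mu(V_j(z))\,\mu(dz),$$

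with $F_0=0$.

*In the first step of the proof* we construct a density of $\nu$ with respect to $\mu$. Let $\psi_0=0$. For $1\le j<j_0$ let

$$\psi_j=\max\{\psi_{j-1},\,h_jI_{A_j}\},$$

where $h_j\ge0$ is the smallest number for which $F_j(\psi_j)\ge\varphi(Q_j)$. If $Q_j\le1/4$, then $h_j=0$. Otherwise $h_j$ exists because $F_j(\psi_j)$ is continuous in $h_j$ and at least $h_jQ_j^2$.

If $h_j>0$, then $F_j(\psi_j)=\varphi(Q_j)$, and hence

$$h_j\le\frac{4Q_j-1}{3Q_j^2}.\tag{10}$$

The difference $\psi_j-\psi_{j-1}$ vanishes outside $A_j$, and $\mu(V_j(z))\ge Q_j$ for $z\in A_j$. Moreover $F_j(\psi_{j-1})\ge F_{j-1}(\psi_{j-1})\ge\varphi(Q_{j-1})$. For $h_j>0$ this gives

$$Q_j\int(\psi_j-\psi_{j-1})\,d\mu\le F_j(\psi_j)-F_j(\psi_{j-1})\le\varphi(Q_j)-\varphi(Q_{j-1}),$$

and for $h_j=0$ the same inequalities are trivial. Summing over $j$, we get

$$\int\psi_{j_0-1}\,d\mu\le\int_{1/4}^{1/2}\frac{4}{3q}\,dq=\frac43\log2<1.$$

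So we can choose $h_{j_0}>0$ such that $\psi=\max\{\psi_{j_0-1},h_{j_0}I_{A_{j_0}}\}$ has integral one. Let $d\nu=\psi\,d\mu$.

For $j<j_0$ the left-hand side of (9) equals $1-F_j(\psi)$, and

$$1-F_j(\psi)\le1-\varphi(Q_j)\le\tfrac43(1-Q_j).$$

*In the second step of the proof* we show that, for $j\ge j_0$ and all $y\in\Omega$,

$$\psi(y)\bigl(1-\mu(V_j(y))\bigr)-\nu(V_j(y))\le\tfrac13.\tag{11}$$

This is clear if $\psi(y)=0$. Otherwise $\psi(y)=h_i>0$ for some $i\le j_0$ with $y\in A_i$. Then $A_i\subseteq V_j(y)$ and $\nu(A_i)\ge h_iQ_i$, so the left-hand side of (11) is at most $h_i(1-2Q_i)$. For $i=j_0$ this is negative. For $i<j_0$ we use $Q_i\le1/2$ and (10) to get

$$h_i(1-2Q_i)\le\frac{(4Q_i-1)(1-2Q_i)}{3Q_i^2}=\frac13-\frac{(3Q_i-1)^2}{3Q_i^2}\le\frac13.$$

*In the third step of the proof* we show (9) for $j\ge j_0$. If $z\notin V_j(y)$, then $y\in A_j^c$ or $z\in A_j^c$. By symmetry, the left-hand side of (9) is therefore at most

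$$\int_{A_j^c}\Bigl[1-\nu(V_j(y))+\psi(y)\bigl(1-\mu(V_j(y))\bigr)\Bigr]\mu(dy).$$

By (11) the integrand is at most $4/3$. □

**Lemma 2.** *Let $\mathcal S$ be a nonempty family of subsets of $E$, and let $w_e\ge0$ $(e\in E)$. Then there is a probability vector $\nu$ on $\mathcal S$ with $\sum_ew_e\Delta_e(S,\nu)\le0$ for all $S\in\mathcal S$.*

**Proof.** By von Neumann's minimax theorem for finite games, it suffices to find, for every probability vector $\mu$ on $\mathcal S$, a probability vector $\nu$ with

$$\sum_ew_e\sum_S\mu(S)\,\Delta_e(S,\nu)\le0.$$

Enumerate $E$ such that $t_{e_1}\le t_{e_2}\le\dots$, and apply Lemma 1 to $\Omega=\mathcal S$ and $A_j=\{S:e_j\in S\}$. If $S'\in V_j(S)$, then $\ell_{e_j}(S,S')=0$. Hence (9) shows that each inner sum is nonpositive. □

**Proof of Theorem 1.** Set $\delta'=\delta/4$ and $L_e=\log(1/(\delta'\pi_e))$, and note that $\sum_e\pi_e\le1$. Let $\mathbf E_i$ denote conditional expectation given the first $i-1$ observations. All sums and products over $i$ below run from $l+1$ to $2l$. Put

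$$\Delta_{i,e}=\Delta_e(S(X_i,Y_i),\nu_i(X_i)),\qquad a_{i,e}=\mathbf E_i\,\ell_e(S(X_i,Y_i),\nu_i(X_i)),\qquad\bar a_e=\frac1l\sum_ia_{i,e}.$$

The function $\nu_i$ depends only on the first $i-1$ observations. Therefore (3) and (6) imply

$$\mathbf P\{|m_n(X,U)-Y|>2t_e\mid\mathcal D_n\}\le\bar a_e.\tag{12}$$

*In the first step of the proof* we show that, with probability at least $1-\delta'$, every $e=(p,k,j)\in E$ satisfies

$$\Bigl(1-\frac32\eta_e\Bigr)\bar a_e\le\frac43(1+2\eta_e)\,T_p(t_e)+\frac{2L_e}{\eta_e\,l}.\tag{13}$$

By (4) and (5), $\sum_ev_{i,e}$ is nonincreasing in $i$. Hence $v_{2l+1,e}\le1$, that is,

$$\prod_i(1+\eta_e\Delta_{i,e})\le1/\pi_e.$$

Let $\lambda_{i,e}=\mathbf E_i\{(1+\eta_e\Delta_{i,e})^{-1}\}$. The positive random variable $\prod_i\bigl((1+\eta_e\Delta_{i,e})\lambda_{i,e}\bigr)^{-1}$ has expectation one. By Markov's inequality and the union bound, with probability at least $1-\delta'$ it is at most $1/(\delta'\pi_e)$ for every $e$. On this event

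$$\sum_i\log\lambda_{i,e}\ge\log(\delta'\pi_e^2)\ge-2L_e.$$

We have $\eta_e\Delta_{i,e}\ge-1/3$, and $(1+u)^{-1}\le1-u+\frac32u^2$ for $u\ge-1/3$. Furthermore

$$\mathbf E_i\Delta_{i,e}=a_{i,e}-\tfrac43T_p(t_e),\qquad\mathbf E_i\Delta_{i,e}^2\le a_{i,e}+\tfrac{16}9T_p(t_e).$$

Consequently

$$\log\lambda_{i,e}\le\lambda_{i,e}-1\le-\eta_e\bigl(1-\tfrac32\eta_e\bigr)a_{i,e}+\tfrac43\eta_e(1+2\eta_e)T_p(t_e).$$

Summation over $i$ gives (13).

*In the second step of the proof* we pass from the levels $t_{p,k}$ to an arbitrary $t\ge0$. Let $k=k(p,t)$ be the smallest index with $t_{p,k}\le t$, and let $\Lambda_k=\log(Kk(k+1)/\delta')$. We show that, with probability at least $1-2\delta'$, for all $p$ and $t$,

$$T_p(t_{p,k})\le T_p(t)+\Lambda_k/l\qquad\text{and}\qquad k-1\le2l\,T_p(t)+\Lambda_k.\tag{14}$$

Fix $p$ and set $T_p^{-1}(u)=\inf\{t\ge0:T_p(t)\le u\}$. By the quantile transformation we may assume $t_{p,k}=T_p^{-1}(W_k)$. Here $W_1\le\dots\le W_l$ are the order statistics of $l$ independent uniform random variables, $W_0=0$ and $W_{l+1}=1$. For $k=k(p,t)$ we then have

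$$T_p(t_{p,k})\le W_k\qquad\text{and}\qquad W_{k-1}\le T_p(t).$$

A spacing $W_k-W_{k-1}$ exceeds $u\in[0,1]$ with probability $(1-u)^l$. Hence, for fixed $k$,

$$\mathbf P\{W_k-W_{k-1}>\Lambda_k/l\}\le\exp(-\Lambda_k).$$

The exponential Markov inequality for a binomial random variable gives $\mathbf P\{W_{k-1}\le u\}\le\exp(2lu-k+1)$ for $u\ge0$. Hence

$$\mathbf P\{k-1>2lW_{k-1}+\Lambda_k\}\le\exp(-\Lambda_k).$$

Summing these bounds over $k$ and $p$ proves (14).

*In the third step of the proof* we treat $\bar m_n$. Given $\mathcal D_n$, the random variables

$$\xi_u=n\cdot\mathbf P\{X\in C_u,\ |m_n(X,U_u)-Y|>2t_e\mid\mathcal D_n,U_u\}$$

are independent and take values in $[0,1]$. By (12) their expectations sum to at most $n\bar a_e$. Since $\exp(\eta\xi)\le1+(\eta+\eta^2)\xi$ for $\eta,\xi\in[0,1]$, we get

$$\mathbf E\Bigl\{\exp\Bigl(\eta_e\sum_u\xi_u\Bigr)\Bigm|\mathcal D_n\Bigr\}\le\exp\bigl((\eta_e+\eta_e^2)\,n\bar a_e\bigr).$$

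So with probability at least $1-\delta'$ we have, for all $e$,

$$\mathbf P\{|\bar m_n(X)-Y|>2t_e\mid\mathcal D_n,U_1,U_2,\dots\}\le a_e^*:=(1+\eta_e)\,\bar a_e+\frac{L_e}{\eta_e\,l}.\tag{15}$$

*In the fourth step of the proof* we work on the intersection of the above events, omitting the last one in case a). It has probability at least $1-\delta$.

Let $t\ge0$ and $\epsilon\in(0,1]$, and set $j=\lceil11/\epsilon\rceil$. If $j>n$, then $\epsilon n<12$, and (7) is trivial for large $c_1$. Otherwise choose $p$ with $T_p(t)=T(t)$, and let $k=k(p,t)$, $e=(p,k,j)$ and $\eta=\eta_e$. Then $\epsilon/48\le\eta\le\epsilon/44$. Since $t_e\le t$ and $\bar a_e\le a_e^*$, by (12) and (15) it suffices to bound $a_e^*$.

From (13), (14), $\Lambda_k\le L_e$ and $\eta\le1/4$ we obtain

$$\bar a_e\le\Bigl(\frac43+8\eta\Bigr)T(t)+\frac{4L_e}{\eta l},\qquad\text{hence}\qquad a_e^*\le\Bigl(\frac43+12\eta\Bigr)T(t)+\frac{6L_e}{\eta l}.$$

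To bound $L_e$, note that $j(j+1)\le\eta^{-2}$ and

$$\log(k+1)\le2\log(1/\eta)+\eta^2(k+1)-1.$$

By (14), $k+1\le2+2lT(t)+L_e$. It follows that

$$L_e\le\log(K/\delta')+6\log(1/\eta)+4\eta^2l\,T(t)+2\eta^2L_e.$$

Since $2\eta^2\le1/8$, this gives $L_e\le7\log(K/(\delta'\eta))+5\eta^2l\,T(t)$. Altogether,

$$a_e^*\le\Bigl(\frac43+42\eta\Bigr)T(t)+\frac{42}{\eta l}\log\frac K{\delta'\eta}.$$

The bounds on $\eta$ and $l\ge n/3$ now yield (7). □

### 4.2 Proof of Theorem 2

Throughout this subsection $X$ is uniform on $[0,1]$, regarded as a segment in $\mathbb R^d$. We fix an attainable $r$ and a corresponding estimate $m_n$. Lists with fewer than $K$ members are filled up by repetition.

The next lemma expresses the standard fact that a rapidly varying function can imitate noise.

**Lemma 3.** *Let $\rho\in(0,1]$ and $y_1,y_2\in\mathbb R$, and let $\xi$ be a real random variable independent of $X$. Apply the estimate to the surrogates $y_1I_{[0,\rho)}$ and $y_2I_{[0,\rho)}$ and to a sample $\mathcal D_n$ of $(X,\xi I_{\{X<\rho\}})$. Let $Z=m_n(X',U)$, where $X'$ is uniform on $[0,\rho)$ and $X',U,\xi,\mathcal D_n$ are independent. Then, with probability at least $3/4$,*

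$$\mathbf P\{|Z-\xi|>at\mid\mathcal D_n\}\le b\cdot\min_{p=1,2}\mathbf P\{|y_p-\xi|>t\}+\frac r\rho\qquad(t\in\{0,1\}).\tag{16}$$

**Proof.** Write the left-hand side of (16) as $H_t(\mathcal D_n)$. Divide $[0,\rho)$ into $N$ equal intervals. Let the values of $m$ on these intervals be independent copies of $\xi$, and let $m=0$ elsewhere. Denote the noiseless sample of this random function by $\mathcal D_n^{(N)}$. It can be coupled with $\mathcal D_n$ so that the two agree unless two inputs fall into the same interval. This has probability at most $n^2/N$.

Given $\mathcal D_n^{(N)}$, the values of $m$ on the unvisited intervals are still independent copies of $\xi$, and at most $n$ intervals are visited. Each interval contributes at most $\rho/N$ to the error probability. So Chebyshev's inequality shows that

$$\mathbf P\{X<\rho,\ |m_n(X,U)-m(X)|>at\mid\mathcal D_n^{(N)},m\}-\rho\,H_t(\mathcal D_n^{(N)})\to0$$

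in probability as $N\to\infty$. Likewise $T_p(t)\to\rho\,\mathbf P\{|y_p-\xi|>t\}$ in probability.

For each realization of $m$, (2) holds with probability at least $3/4$. Hence, for every $\gamma>0$, (16) with $\gamma$ added to its right-hand side holds with probability at least $3/4$. Letting $\gamma\downarrow0$ completes the proof. □

**Proof of Theorem 2.** *a)* Apply Lemma 3 with $\rho=1$, $y_1=0$, $y_2=1$ and

$$\mathbf P\{\xi=2\}=1-\mathbf P\{\xi=0\}=w=\frac1{2b+2}.$$

Take a sample for which (16) holds, and let $\sigma=\mathbf P\{Z=0\mid\mathcal D_n\}$. Since $a<2$, the case $t=1$ gives $\sigma w\le r$. The case $t=0$ gives

$$1-w-\sigma\le(1-\sigma)(1-w)\le bw+r.$$

Hence $1/2\le r+r/w=(2b+3)\,r$.

*b)* Let $y_1=0$ and $y_2=2a+2$. Let $\xi$ equal $0$ with probability $w$, and let it otherwise be uniform on $[2a+1,2a+3]$. The minimum in (16) is at most $1-w$ for $t=0$ and at most $w$ for $t=1$.

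Now set $\sigma=\mathbf P\{|Z|\le a\mid\mathcal D_n\}$. The event $Z=\xi$ has conditional probability at most $\sigma w$. Moreover, $|Z-\xi|>a$ holds if $|Z|\le a$ and $\xi\ne0$, and also if $|Z|>a$ and $\xi=0$. Thus (16) implies

$$1-\sigma w\le b(1-w)+\frac r\rho\qquad\text{and}\qquad w+\sigma(1-2w)\le bw+\frac r\rho.\tag{17}$$

For $w=1/3$ and $\rho=1$ the sum of these inequalities is $4/3\le b+2r$.

*c)* We first show that

$$r\ge\frac1{196\,\epsilon n+14\sqrt n}\qquad\text{for }0\le\epsilon\le\frac1{12}.\tag{18}$$

Set

$$h=2\epsilon+\frac1{7\sqrt n}<\frac13,\qquad\rho=\frac1{49nh^2}\le1,$$

and consider the model of part b) with $w=1/3\pm h$. Suppose that $\epsilon+r/\rho<h$.

For $w=1/3+h$, the first inequality in (17) implies $\sigma w>(4w-1)/3-h=w/3$, so $\sigma>1/3$. For $w=1/3-h$, the second inequality implies $\sigma(1-2w)<w/3+h=(1-2w)/3$, so $\sigma<1/3$. Each conclusion holds with probability at least $3/4$, and $\sigma$ is the same function of the data in both cases. The two distributions of $\mathcal D_n$ therefore have total variation distance at least $1/2$.

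On the other hand, bound the Kullback–Leibler divergence of one observation by its $\chi^2$-divergence. The Kullback–Leibler divergence of the samples is then at most

$$n\rho\cdot\frac{(2h)^2}{(1/3+h)(2/3-h)}\le18\,n\rho h^2=\frac{18}{49}.$$

By Pinsker's inequality the total variation distance is at most $3/7$, a contradiction. Hence $r\ge\rho(h-\epsilon)\ge\rho h/2$, which is (18).

Next we use the usual argument for lower bounds in noiseless classification (cf. Ehrenfeucht et al. (1989)) to show that

$$r\ge\min\Bigl\{\frac14,\frac{D}{32n}\Bigr\},\qquad D=\lfloor\log_2K\rfloor.\tag{19}$$

Take $D$ disjoint intervals of length $\lambda=1/\max\{D,8n\}$. Let the surrogates be the $2^D$ functions which equal $0$ or $1$ on each interval and vanish elsewhere. Choose $m$ uniformly among them, so that $T(0)=0$.

The expected number of intervals visited by the sample is at most $D/8$. So with probability at least $3/4$, at least $D/2$ intervals are unvisited. Exchanging $0$ and $1$ on all unvisited intervals preserves the conditional distribution of $m$ given the data. At each point of these intervals the estimate differs from at least one of the two functions so paired.

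Hence, with probability at least $3/8$, the left-hand side of (2) at $t=0$ is at least $\lambda D/4$. The same then holds for some fixed $m$. Since $3/8>1/4$, this proves (19).

For $\epsilon\le1/12$ the assertion follows from (18) and (19). For $\epsilon>1/12$ we have $1/(\epsilon n+\sqrt n)\le12/n$, and (19) alone suffices. □

### 4.3 Proof of Theorem 3

Let $G$ be the distribution function of $m(X)$, and let $G_n$ be the conditional distribution function of $m_n(X,U)$ given $\mathcal D_n$. With $P_t=\mathbf P\{|m_n(X,U)-m(X)|>2t\mid\mathcal D_n\}$ we have

$$G(y-2t)-P_t\le G_n(y)\le G(y+2t)+P_t\qquad(y\in\mathbb R).$$

We bound $P_t$ by Theorem 1, with $\epsilon=2/3$ and with $\delta/2$ in place of $\delta$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives

$$\mathbf P\Bigl\{\sup_y|\hat G_n(y)-G_n(y)|>u\Bigm|\mathcal D_n\Bigr\}\le2\exp(-2N_nu^2).$$

Hence, with probability at least $1-\delta$, for all $y$ and $t$,

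$$G(y-2t)-\gamma(t)\le\hat G_n(y)\le G(y+2t)+\gamma(t).$$

If $\alpha+\gamma(t)<1$, the left inequality at $y=q_{m(X),\alpha+\gamma(t)}+2t$ gives $\hat G_n(y)\ge\alpha$, and thus $\hat q_{n,\alpha}\le y$. If $\alpha-\gamma(t)>0$, the right inequality at $y=\hat q_{n,\alpha}$ gives $G(\hat q_{n,\alpha}+2t)\ge\alpha-\gamma(t)$, and thus $\hat q_{n,\alpha}+2t\ge q_{m(X),\alpha-\gamma(t)}$. In the remaining cases the bounds hold by our convention. This proves a).

Under the assumptions of b), the density of $m(X)$ is at least some $g_0>0$ near $q_{m(X),\alpha}$. Hence

$$|q_{m(X),\alpha\pm\gamma}-q_{m(X),\alpha}|\le\gamma/g_0$$

for all sufficiently small $\gamma>0$. Choose $t_n$ with $t_n+T(t_n)\le\tau_n+1/n$. For fixed $\delta$ we have $\gamma(t_n)\to0$. So for large $n$, part a) gives

$$|\hat q_{n,\alpha}-q_{m(X),\alpha}|\le2t_n+\gamma(t_n)/g_0$$

with probability at least $1-\delta$. Since $\delta$ was arbitrary, b) follows. □
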